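# Convex combinations of max-pooling networks in image classification: optimal rates and the price of over-parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Image classification is studied for a posteriori probabilities which are mixtures of $k$ hierarchical max-pooling models of smoothness $p$. For $p\ne2$ and images with a sufficiently large number $D$ of pixels, the minimax rate of convergence is determined up to constants, simultaneously in $k$ and in the sample size $n$. It is attained by a convex combination of convolutional networks. For $p<2$ mixing costs nothing. For $p>2$ it costs a factor $k^{(p-2)/(2p+4)}$, until the rate reaches $n^{-1/4-(p-2)/(4(D+p-2))}$. The construction behind the lower bound also shows that the over-parametrized stochastic gradient descent classifier of Kohler, Krzyżak and Sänger has worst-case excess risk at least of order $n^{-p/(4p+8)}$. For $p\le2$ the exponent proven by these authors is therefore exact for their estimate.

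## 1 Introduction

### 1.1 Scope of the paper

Kohler, Krzyżak and Sänger (2024) analyze an image classifier which is learned by stochastic gradient descent. It is a convex combination of a very large number of convolutional neural networks (CNNs) with max-pooling. Their proof uses the combination only to find networks close to one good CNN. The estimate, however, ranges over a whole convex hull, and an average of maxima is in general not a maximum. We ask how large this convex hull is from a statistical point of view.

The question has two parts. The first is which rate can be achieved when the a posteriori probability is itself a convex combination of max-pooling models. This happens if each image is labelled by a person drawn at random from a pool, each person scans the image with his or her own notion of the object, and the identity of the person is not recorded. The second is what the over-parametrized estimate pays for its convex hull when a single model would have sufficed.

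### 1.2 Pattern recognition

The data $\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ consist of independent copies of a pair $(X,Y)$, where $X\in[0,1]^{d_1\times d_2}$ is an image with $D=d_1d_2$ pixels and $Y\in\{-1,1\}$ is its class. Write $\eta(x)=\mathbf P\{Y=1|X=x\}$, and let $f^*$ be the Bayes classifier. The excess risk of a classifier $C_n$ is
$$\mathcal E(C_n)=\mathbf P\{C_n(X)\ne Y\}-\mathbf P\{f^*(X)\ne Y\}=\mathbf E\big\{|2\eta(X)-1|\cdot1_{\{C_n(X)\ne f^*(X)\}}\big\}.$$
If $C_n$ thresholds an estimate $\eta_n$ of $\eta$ at $1/2$, this formula implies
$$\mathcal E(C_n)^2\le4\,\mathbf E\{|\eta_n(X)-\eta(X)|^2\}.\tag{1}$$
No assumption on the distribution of $X$ is made.

### 1.3 Main results

Suppose that $\eta$ is a mixture of $k\le\infty$ hierarchical max-pooling models which are $(p,C)$-smooth and of level $l$. For $p\neq2$ and $D>\max\{4^l,4^{l+1}(p-2)\}$ we show that the minimax excess risk is, up to constants independent of $n$ and $k$,
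$$\min\Big\{k,\ n^{\frac{D-4}{2(D+p-2)}}\Big\}^{\frac{(p-2)_+}{2p+4}}\cdot n^{-\frac p{2p+4}}.$$
For $k=\infty$ this equals
$$n^{-\min\left\{\frac p{2p+4},\ \frac14+\frac{p-2}{4(D+p-2)}\right\}}.$$
For $p=2$ our bounds differ by at most a factor $\sqrt{\log n}$. Thus for $p>2$ the number of pixels returns to the exponent, and the best exponent valid for all image sizes is $\min\{p/(2p+4),1/4\}$.

We also show that the classifier of Kohler, Krzyżak and Sänger (2024) can have excess risk at least of order $n^{-p/(4p+8)}$ even when $\eta$ is constant. This is the square root of the minimax rate for a single model.

### 1.4 Discussion of related results

The hierarchical max-pooling model is due to Kohler, Krzyżak and Walter (2022). Their generalized model covers mixtures of a fixed number $k$ of components and gives the rate $n^{-p/(2p+4)}$ up to logarithms, with an unspecified dependence on $k$. Adding up the entropies of the components gives $(k/n)^{p/(2p+4)}$, which by our results has the wrong power of $k$ for every $p$. For a single model, Kohler and Langer (2025) obtain $n^{-\min\{p/(4p+8),1/8\}}$ up to logarithms by minimizing the empirical logistic risk. Kohler, Krzyżak and Sänger (2024) obtain the same bound by stochastic gradient descent. We are not aware of an earlier lower bound specific to their estimate.

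The entropy of a general convex hull was bounded by Carl, Kyrezi and Pajor (1999); see Gao (2001) for the critical case corresponding to $p=2$. Together with Yang and Barron (1999), these results already lead to the exponent $\min\{p/(2p+4),1/4\}$ in an upper bound for $k=\infty$. They give no exponent above $1/4$ and no lower bound for a particular hull. Sharp results are known for finite-dimensional families such as ridge functions; see Matoušek (1996), Siegel and Xu (2024) and, for minimax lower bounds, Klusowski and Barron (2017). Our family is infinite-dimensional. The new contributions are the lower bounds, the exact dependence on $k$, and the exact exponent above $1/4$.

That a convex hull can cost a square root is known in aggregation theory, cf. Tsybakov (2003). Lecué and Mendelson (2009) constructed dictionaries for which empirical risk minimization over the hull is suboptimal in this way. We show that the same happens for the randomly initialized CNNs of the estimate above.

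Our upper bound combines the polynomial partitions of Guth and Katz (2015) with multilevel partition trees from range searching, cf. Matoušek (1993) and Agarwal, Matoušek and Sharir (2013). Using geometric partitions to control a convex hull follows Matoušek (1996). Our lower bound is related to the mixed-norm inequalities for fractional Cartesian products in Blei (1979), and it uses a sampling argument in the spirit of Kashin (1977).

### 1.5 Notation

We write $z_+=\max\{z,0\}$, and $T_\beta$ denotes truncation to $[-\beta,\beta]$. The Euclidean norm is $\|\cdot\|$. On $\mathbb R^n$ we also use $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|_n$. Once points $x_1,\dots,x_n$ are fixed, functions are identified with their vectors of values. With a standard normal vector $Z$, the Gaussian width of $\mathcal R\subseteq\mathbb R^n$ is
$$W(\mathcal R)=\sqrt n\cdot\mathbf E\sup_{r\in\mathcal R}\langle Z,r\rangle_n.$$
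It is additive under sums of sets and unchanged by taking convex hulls. For finite sets,
$$W(\mathcal R)\le\sqrt{2\log|\mathcal R|}\cdot\max_{r\in\mathcal R}\|r\|_n.\tag{2}$$
The letter $c$ denotes positive constants which may change from line to line and never depend on $n$, $k$ or the distribution of $(X,Y)$.

### 1.6 Outline

Section 2 gives a general bound for least squares estimates. Section 3 introduces the model and the estimates and states the main results. All proofs are in Section 4.

## 2 A general result

Let $\mathcal G$ be a class of $[0,1]$-valued functions which is separable in the supremum norm. Let $\eta_n\in\mathcal G$ minimize
$$\frac1n\sum_{i=1}^n|1_{\{Y_i=1\}}-g(X_i)|^2\tag{3}$$
over $g\in\mathcal G$, up to an additive error $1/n$.

**Theorem 1.** *Let $I,M\ge1$ and $\omega>0$. Assume that for all $x_1,\dots,x_n$ there are at most $I$ linear subspaces $V_i\subseteq\mathbb R^n$ of dimension at most $M$, and a set $\mathcal R$ with $W(\mathcal R)\le\omega$, such that $\mathcal G\subseteq\bigcup_i(V_i+\mathcal R)$ on these points. Then, with an absolute constant $c$,*
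$$\mathbf E\{|\eta_n(X)-\eta(X)|^2\}\le2\inf_{g\in\mathcal G}\|g-\eta\|_\infty^2+c\cdot\Big(\frac{M+\log I}n+\frac\omega{\sqrt n}\Big).$$

**Remark 1.** The proof uses the offset method of Liang, Rakhlin and Sridharan (2015). This form is convenient because the subspaces may depend on the points, and because passing to a convex hull does not increase $\omega$.

## 3 Image classification using convex combinations of networks

### 3.1 Mixtures of hierarchical max-pooling models

Fix $C>0$ and $p=q+s\ge1$, where $q\in\mathbb N_0$ and $0<s\le1$. A function is $(p,C)$-smooth if its partial derivatives of order $q$ exist and are Hölder continuous with exponent $s$ and constant $C$.

Fix $l\in\mathbb N$ with $2^l\le\min\{d_1,d_2\}$. Let $U$ be the set of all positions of a $2^l\times2^l$ window inside the image, and let $x_u$ be the content of the window at $u\in U$. A window consists of $B=4^{l-1}$ disjoint $2\times2$ blocks, with contents $x_{u,1},\dots,x_{u,B}$.

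**Definition 1.** **a)** $\mathcal H$ is the set of functions $f:[0,1]^{2^l\times2^l}\to[0,1]$ computed by a tree with $l$ layers, in which each node applies its own $(p,C)$-smooth function $g:\mathbb R^4\to[0,1]$. The nodes of layer $i$ correspond to the dyadic $2^i\times2^i$ squares of the window. A node of the first layer receives the four pixels of its block. Any other node receives the outputs belonging to the four quadrants of its square.

**b)** For a function $f$ of a window put $m_f(x)=\max_{u\in U}f(x_u)$. The functions $m_f$ with $f\in\mathcal H$ are the hierarchical max-pooling models.

**c)** $\mathcal M_k$ is the set of convex combinations of $k$ such models, and $\mathcal M_\infty$ is the closure of $\bigcup_k\mathcal M_k$ in the supremum norm.

### 3.2 Definition of the estimates

**The least squares combination.** Put $\varepsilon_n=n^{-p/(2p+4)}$. Choose a set $\mathcal N_n$ of $[0,1]$-valued functions such that
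$$\log|\mathcal N_n|\le c_1n^{4/(2p+4)}\quad\text{and}\quad\operatorname{dist}(\mathcal N_n,\mathcal M_1)\le c_1\varepsilon_n,\tag{4}$$
where dist is the Hausdorff distance in the supremum norm. By Lemma 1 below such a set exists, with $c_1$ depending only on $p,C,l$.

Its elements can be taken to be CNNs clipped to $[0,1]$. Indeed, each element of $\mathcal M_1$ is within $c\varepsilon_n$ of a CNN with $O(n^{1/(p+2)})$ layers and a bounded number of channels; see Lemmas 4–6 in Kohler, Krzyżak and Sänger (2024). Our proofs use only (4).

Let $\mathcal G$ consist of the convex combinations of at most $k$ elements of $\mathcal N_n$, and define $\eta_n$ by (3). For $k=\infty$ this is a convex problem in the outer weights. Put $\hat C_n(x)=1$ if $\eta_n(x)\ge1/2$, and $\hat C_n(x)=-1$ otherwise.

**The over-parametrized estimate.** We recall the classifier from Theorem 2 of Kohler, Krzyżak and Sänger (2024). A network $f_\theta$ has $\frac{4^l-1}3L_n+l$ convolutional ReLU layers, where $L_n=\lceil c_2n^{1/(p+2)}\rceil$. The filter sizes increase from $2$ to $2^l$ as specified there, and the number of channels is a sufficiently large constant. These layers are followed by global max-pooling and a hidden layer of $\lceil c_3n^{1/4}\rceil$ neurons. Put
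$$f_{(w,\vartheta)}=\sum_{i=1}^{K_n}w_i\,T_{\beta_n}f_{\vartheta_i},\qquad w\in A=\Big\{w\ge0:\sum_iw_i\le1,\ \|w\|^2\le\alpha_n\Big\},$$
where $\beta_n=c_4\log n$, $\alpha_n=n^{-2}e^{-2n}$ and $K_n/e^{2n^{1.5}}\to\infty$.

Initially $w^{(0)}=0$, and the entries of $\vartheta^{(0)}$ are independent and uniform on $[-e^{\sqrt n},e^{\sqrt n}]$. Then $t_n=n^2K_n$ stochastic gradient steps of size $1/t_n$ are made for the loss $\varphi(z)=\log(1+e^{-z})$. Each pass through the data uses an arbitrary permutation. After each step $w$ is projected onto $A$, and $\vartheta$ is projected so that $\|\vartheta-\vartheta^{(0)}\|\le1$. The classifier $\tilde C_n$ is the sign of $\tilde f_n=f_{(\hat w,\vartheta^{(t_n)})}$, where $\hat w$ is the average of $w^{(0)},\dots,w^{(t_n-1)}$.

### 3.3 Main results

Put
$$\rho_n(k)=k^{\frac{(p-2)_+}{2p+4}}\cdot n^{-\frac p{2p+4}}\qquad\text{and}\qquad k_n^*=n^{\frac{D-4}{2(D+p-2)}}.$$
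Then $1\le k_n^*\le\sqrt n$, and for $p\ge2$ we have
$$\rho_n(\sqrt n)=n^{-1/4},\qquad\rho_n(k_n^*)=n^{-\frac{D+2p-4}{4(D+p-2)}}.$$

**Theorem 2.** *Let $k\in\mathbb N\cup\{\infty\}$ and $\eta\in\mathcal M_k$.*

**a)** *With a constant depending only on $p,C,l$,*
$$\mathcal E(\hat C_n)\le\begin{cases}c\cdot\rho_n(\min\{k,\sqrt n\}),&p\ne2,\\ c\cdot\sqrt{\log(2\min\{k,n\})}\cdot n^{-1/4},&p=2.\end{cases}$$

**b)** *If $p>2$ and $D>4^{l+1}(p-2)$, then, with a constant depending also on $d_1,d_2$,*
$$\mathcal E(\hat C_n)\le c\cdot\rho_n(\min\{k,k_n^*\}).$$

**Theorem 3.** *Assume $D>4^l$, that is, $|U|\ge2$. There is $c>0$, depending only on $p,C,l,d_1,d_2$, with the following property. For all $n\in\mathbb N$, all $k\in\mathbb N\cup\{\infty\}$ and every classifier $C_n$ there is a distribution with $\eta\in\mathcal M_k$ and*
$$\mathcal E(C_n)\ge c\cdot\rho_n(\min\{k,k_n^*\}).$$

**Theorem 4.** *Assume $D>4^l$ and $D\ge p+4$. There is $c>0$ such that for each sufficiently large $n$ there is a distribution with constant $\eta$ and*
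$$\mathcal E(\tilde C_n)\ge c\cdot n^{-\frac p{4p+8}}.$$

**Remark 2.** For $32\times32$ images and $l=2$, Theorems 2 and 3 match for all $k$ and all $p\in[1,18)\setminus\{2\}$. By Theorem 3, no exponent above $\min\{p/(2p+4),1/4\}$ holds on $\mathcal M_\infty$ for all image sizes, even if the constant may depend on the size.

**Remark 3.** Constants in $[0,1]$ belong to $\mathcal M_1$. Hence for $1\le p\le2$ the exponent in Theorem 2 a) of Kohler, Krzyżak and Sänger (2024) cannot be improved uniformly over their model. Convexity alone does not cause this loss: for $p<2$ our estimate with $k=\infty$ attains $n^{-p/(2p+4)}$. The loss arises because in $\tilde C_n$ even the networks with the finest structure may have amplitude $\beta_n$.

**Remark 4.** We leave open the logarithmic factor at $p=2$, and the rate for $k>k_n^*$ when $D\le4^{l+1}(p-2)$. The distributions in both lower bounds depend on $n$. Both estimates use exponentially many networks, and we make no claim of computational efficiency.

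## 4 Proofs

### 4.1 Proof of Theorem 1

Let $P$ and $P_n$ denote the true and the empirical mean. Put $\xi=1_{\{Y=1\}}-\eta(X)$, and let $h$ range over $\mathcal G-\eta$. For $\hat h=\eta_n-\eta$ and any fixed $h_0$ we have
$$P_n(\hat h^2-2\xi\hat h)\le P_n(h_0^2-2\xi h_0)+1/n.$$
Consequently
$$\mathbf EP\hat h^2\le2Ph_0^2+\frac2n+\mathbf E\sup_h\Big(Ph^2-\frac32P_nh^2\Big)+\mathbf E\sup_h\Big(4P_n\xi h-\frac12P_nh^2\Big).$$

Introduce a ghost sample with mean $P_n'$ and write
$$P_n'-\tfrac32P_n=\tfrac54(P_n'-P_n)-\tfrac14(P_n'+P_n).$$
With random signs $\epsilon_i$, the first expected supremum is then at most
$$\mathbf E\sup_h\Big(\frac52P_n\epsilon h^2-\frac12P_nh^2\Big)\le\mathbf E\sup_h\Big(5P_n\epsilon h-\frac12P_nh^2\Big).$$
Here we used $|h|\le1$ and the contraction inequality, which remains valid when a term not depending on the signs is added inside the supremum (Meir and Zhang (2003)).

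So it suffices to bound, for fixed $x_1,\dots,x_n$ and independent centred $\zeta_i$ with $|\zeta_i|\le5$,
$$\Omega=\mathbf E\sup_h\Big(\langle\zeta,h\rangle_n-\frac12\|h\|_n^2\Big).$$
The supremum is convex in $\zeta$. By Jensen's inequality we may therefore replace $\zeta$ first by $5\epsilon$ and then by $5\sqrt{\pi/2}\,Z$.

Put $\delta^2=\omega/\sqrt n$. By Sudakov's inequality (Ledoux and Talagrand (1991), Theorem 3.18), $\mathcal R$ contains a $\delta$-net with respect to $\|\cdot\|_n$ of size at most $\exp(c\omega^2/\delta^2)=\exp(c\omega\sqrt n)$. Adjoin $\eta$ and one net point to one of the $V_i$. This yields $I'\le I\exp(c\omega\sqrt n)$ spaces $V'$ of dimension at most $M+2$. Each $h$ is of the form $v+r$, with $v$ in some $V'$, $r\in\mathcal R-\mathcal R$ and $\|r\|_n\le\delta$.

Let $\Pi_{V'}$ be the orthogonal projection. Since $\|h\|_n^2\ge\frac12\|v\|_n^2-\delta^2$,
$$\langle\zeta,h\rangle_n-\frac12\|h\|_n^2\le\max_{V'}\|\Pi_{V'}\zeta\|_n^2+\langle\zeta,r\rangle_n+\frac{\delta^2}2.$$
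From $\mathbf E\exp(\|\Pi_{V'}Z\|^2/4)\le2^{(M+2)/2}$ it follows that the first term has expectation at most $c(M+\log I')/n$. The supremum of the second has expectation at most $c\omega/\sqrt n$. Hence $\Omega\le c((M+\log I)/n+\omega/\sqrt n)$. $\square$

### 4.2 Proof of Theorem 2

We need two auxiliary results.

#### 4.2.1 Piecewise polynomial nets

**Lemma 1.** *For $0<\varepsilon\le1$ the class $\mathcal H$ contains an $\varepsilon$-net in the supremum norm of size at most $\exp(c\varepsilon^{-4/p})$.*

*For $j\in\mathbb N_0$ there is a set $\mathcal P_j$ of at most $\exp(c16^j)$ functions $m_{\tilde f}$ which approximates every element of $\mathcal M_1$ within $c2^{-jp}$. Here each $\tilde f$ is a polynomial of degree at most $q$ on each dyadic cube of side $2^{-j}$. The constants depend only on $p,C,l$.*

**Proof.** Let $g:\mathbb R^4\to[0,1]$ be $(p,C)$-smooth. Its Taylor polynomial at any point is bounded by $1+cC$ on the unit cube around that point. Hence all derivatives of $g$ up to order $q$ are bounded by a constant. As $p\ge1$, $g$ is also Lipschitz continuous with a uniform constant.

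By Kolmogorov and Tikhomirov (1959), these functions have $\varepsilon$-entropy at most $c\varepsilon^{-4/p}$ on $[0,1]^4$. Using such a net at each node of the tree, together with Lipschitz continuity, gives the first assertion.

By the chain rule each $f\in\mathcal H$ is $(p,c)$-smooth on its domain. Take a $2^{-jp}$-net of $\mathcal H$ and replace each of its elements by a Taylor polynomial on each dyadic cube. The second assertion follows from $\|m_f-m_{\tilde f}\|_\infty\le\|f-\tilde f\|_\infty$. $\square$

#### 4.2.2 Regions defined by inequalities in few variables

The set of images for which a given window attains the maximum involves all $D$ pixels. Each inequality defining it, however, involves only two windows. The next lemma exploits this.

**Lemma 2.** *Let $\Lambda_1,\dots,\Lambda_r\subseteq\{1,\dots,D\}$ be nonempty sets with at most $\delta$ elements each. Let $\mathcal A$ consist of the subsets of $\mathbb R^D$ defined by $r$ inequalities, the $j$-th of which is $P_j>0$ or $P_j\ge0$ for a polynomial $P_j$ of degree at most $q$ in the coordinates $\Lambda_j$.*

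*For all $x_1,\dots,x_m\in\mathbb R^D$ and $t\in\mathbb N_0$ there is a subspace $V\subseteq\mathbb R^m$ of dimension at most $c(t+1)^r2^t$ such that each $G\in\mathcal A$ has a vector $\phi\in V$ with*
$$0\le\phi_i\le1_G(x_i)\quad(i\le m),\qquad\sum_{i=1}^m(1_G(x_i)-\phi_i)\le c(t+1)^r2^{-t/\delta}m.$$
*The constants depend only on $r,q,\delta$.*

**Proof.** We use three known facts about $\mathbb R^{d}$.

* Any $2^i$ sets can be bisected simultaneously, with respect to a finite absolutely continuous measure, by a nonzero polynomial of degree at most $c2^{i/d}$ (Stone and Tukey (1942)).
* The complement of the zero set of a polynomial of degree at most $L\ge1$ has at most $cL^d$ connected components (Warren (1968)).
* The zero set of a nonzero polynomial of degree at most $q$ meets at most $cL^{d-1}$ of these components (Barone and Basu (2012)).

The *first step of the proof* is a version for a finite absolutely continuous measure $\mu$ on $\mathbb R^D$. We claim that there is a family $\mathcal C$ of at most $c(t+1)^r2^t$ Borel sets with the following property. Every $G=\bigcap_j\{P_j>0\}$ contains disjoint members of $\mathcal C$ which cover $G$ up to measure $c(t+1)^r2^{-t/\delta}\mu(\mathbb R^D)$.

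We use induction on $r$. For $r=0$ take $\mathcal C=\{\mathbb R^D\}$. For $r\ge1$ assume $\mu(\mathbb R^D)=1$ and put $d=|\Lambda_1|$. Choose polynomials $Q_1,Q_2,\dots$ in the coordinates $\Lambda_1$ such that $Q_i$ has degree at most $c2^{i/d}$ and bisects the $2^{i-1}$ sign regions of $Q_1,\dots,Q_{i-1}$.

Call the components of $\{Q_1\cdots Q_i\ne0\}$ the cells of generation $i$, the only cell of generation $0$ being $\mathbb R^D$. The generations are nested, and each covers $\mathbb R^D$ up to a null set. The product $Q_1\cdots Q_i$ has degree at most $c2^{i/d}$. So generation $i$ has at most $c2^i$ cells, each of measure at most $2^{-i}$. For any $P_1\not\equiv0$,
$$\text{the cells of generation $i$ containing a zero of $P_1$ have total measure at most }c2^{-i/\delta}.\tag{5}$$

For each cell $E$ of generation $i\le t$, apply the induction hypothesis to the restriction of $\mu$ to $E$, the sets $\Lambda_2,\dots,\Lambda_r$ and the parameter $t-i$. Intersect the resulting sets with $E$. Altogether we get at most
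$$\sum_{i\le t}c2^i(t+1)^{r-1}2^{t-i}=c(t+1)^r2^t$$
sets, which form $\mathcal C$.

Let $G$ be nonempty. Select the cells of generations $0,\dots,t$ on which $P_1$ is positive throughout, but which have no parent with this property. The selected cells are disjoint. If a selected cell has a parent, then the parent is connected and so contains a zero of $P_1$. By (5), the selected cells of generation $i$ therefore have total measure at most $c2^{-i/\delta}$. Again by (5), all selected cells together cover $\{P_1>0\}$ up to measure $c2^{-t/\delta}$.

Inside each selected cell use the induction hypothesis for the remaining inequalities. The uncovered part of $G$ has measure at most
$$c2^{-t/\delta}+\sum_{i\le t}c2^{-i/\delta}(t+1)^{r-1}2^{-(t-i)/\delta}\le c(t+1)^r2^{-t/\delta}.$$

In the *second step of the proof* we pass to points. The sets in $\mathcal A$ have finitely many traces on $x_1,\dots,x_m$. By adding small constants to the polynomials, represent each trace by a set $G$ defined by strict inequalities whose polynomials vanish at no $x_i$. Let $\mu_i$ be the uniform distribution on a ball around $x_i$ which is so small that $\mu_i(G)=1_G(x_i)$ for all these $G$.

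Apply the first step to $\mu=\sum_i\mu_i$, and let $V$ be spanned by the vectors $(\mu_i(E))_{i\le m}$ with $E\in\mathcal C$. For given $G$, let $\phi$ be the sum of these vectors over the disjoint sets provided by the first step. $\square$

#### 4.2.3 Proof of Theorem 2

By (4), $\inf_{g\in\mathcal G}\|g-\eta\|_\infty\le c_1\varepsilon_n$. In view of (1) and Theorem 1, it remains to find suitable subspaces and remainders for fixed $x_1,\dots,x_n$.

Let $J$ be the least integer with $2^J\ge n^{1/(2p+4)}$. For $F\in\mathcal N_n$ choose a model within $c_1\varepsilon_n$ of $F$. For $0\le j\le J$ let $F_j\in\mathcal P_j$ be within $c2^{-jp}$ of this model. Put $F_{-1}=0$, $F_{J+1}=F$ and $\Delta_j^F=F_j-F_{j-1}$. By Lemma 1 and (4),
$$F=\sum_{j=0}^{J+1}\Delta_j^F,\qquad\|\Delta_j^F\|_\infty\le c2^{-jp},\qquad\log|\{\Delta_j^F:F\in\mathcal N_n\}|\le c16^j.\tag{6}$$
Hence (2) shows, for $-1\le j_0\le J$, that the convex hull $\mathcal R_{j_0}$ of the functions $F-F_{j_0}$ satisfies
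$$W(\mathcal R_{j_0})\le c\sum_{j=j_0+1}^{J+1}2^{-j(p-2)}.\tag{7}$$

**a)** If $p<2$ or $k>\sqrt n$, use the single space $\{0\}$ and $\mathcal R=\mathcal R_{-1}$. Then $\omega/\sqrt n$ is at most $c\varepsilon_n^2$ for $p<2$, at most $c(J+2)/\sqrt n$ for $p=2$, and at most $c/\sqrt n$ for $p>2$.

If $p\ge2$ and $k\le\sqrt n$, let $j_0$ be the least integer with $2^{j_0}\ge(\sqrt n/k)^{1/(p+2)}$. Use $\mathcal R=\mathcal R_{j_0}$ and all spaces spanned by $k$ elements of $\mathcal P_{j_0}$. Then
$$\frac{M+\log I}n\le\frac{ck16^{j_0}}n\le c\rho_n(k)^2.$$
For $p>2$, (7) gives $\omega/\sqrt n\le c2^{-j_0(p-2)}/\sqrt n\le c\rho_n(k)^2$. For $p=2$ it gives $\omega\le c(J+1-j_0)\le c\log(2k)$. This proves a).

**b)** By a), it suffices to prove the bound $c\rho_n(k_n^*)$ for every $k$. Let $j_0\le J$ be the least integer with $2^{j_0}\ge n^{1/(2(D+p-2))}$. Put $\delta=2\cdot4^l$ and $r=2(|U|-1)$. By assumption we can choose $\kappa$ with
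$$2\delta(p-2)<\kappa<D.$$
For $0\le j\le j_0$ put $t_j=\lceil\kappa(j_0-j)\rceil$.

Fix such a $j$ and one of the $2^{jD}$ dyadic cubes $Q\subseteq[0,1]^D$ of side $2^{-j}$. On $Q$ we have
$$\Delta_j^F(x)=\max_uP_u(x_u)-\max_vP_v'(x_v)=\sum_{u,v\in U}\big(P_u(x_u)-P_v'(x_v)\big)\cdot1_{G_{u,v}}(x)\tag{8}$$
with polynomials of degree at most $q$. Here $G_{u,v}$ is the set on which $u$ and $v$ are the first maximizers in a fixed order of $U$. It is defined by $r$ inequalities, each involving at most $\delta$ pixels. These sets of pixels depend on $(u,v)$ but not on $F$.

For each $Q,u,v$ apply Lemma 2, with $t=t_j$, to the points $x_i\in Q$. Replace each $1_{G_{u,v}}$ in (8) by its vector $\phi$, and call the result $\tilde\Delta_j^F$. All $\tilde\Delta_j^F$ lie in one space of dimension at most $c2^{jD}(t_j+1)^r2^{t_j}$. It is spanned by the products of monomials of degree at most $q$ with elements of the spaces from Lemma 2, extended by zero outside their cubes.

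Each $\phi$ vanishes outside its set $G_{u,v}$. So for $x_i\in Q\cap G_{u,v}$ the error is $\Delta_j^F(x_i)(1-\phi_i)$, and
$$\|\Delta_j^F-\tilde\Delta_j^F\|_n^2\le c2^{-2jp}(t_j+1)^r2^{-t_j/\delta}.$$

Let $V$ be the sum of the spaces just constructed, and let $\mathcal R$ be the convex hull of the vectors $F-\sum_{j\le j_0}\tilde\Delta_j^F$. Then $\mathcal G\subseteq V+\mathcal R$. Since $\kappa<D$,
$$\dim V\le c\sum_{j\le j_0}2^{jD}(t_j+1)^r2^{t_j}\le c2^{j_0D}.$$
We may let $\tilde\Delta_j^F$ depend on $F$ only through $\Delta_j^F$. Then (2), (6), (7) and $\kappa/(2\delta)>p-2>0$ give
$$W(\mathcal R)\le c\sum_{j\le j_0}2^{-j(p-2)}(t_j+1)^{r/2}2^{-t_j/(2\delta)}+W(\mathcal R_{j_0})\le c2^{-j_0(p-2)}.$$
Both $2^{j_0D}/n$ and $2^{-j_0(p-2)}/\sqrt n$ are at most $c\rho_n(k_n^*)^2$, so Theorem 1 applies with $I=1$. $\square$

### 4.3 Proof of Theorem 3

#### 4.3.1 A cube inside the convex hull

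Let $N\in\mathbb N$ and number the pixels $1,\dots,D$. Let $\Gamma$ be the set of the $N^D$ images whose $i$-th pixel belongs to
$$\Big\{\frac{(i-1)N+j}{DN}:j=0,\dots,N-1\Big\}$$
for each $i$. Let $\Gamma_{u,b}$ be the set of the $N^4$ possible values of $x_{u,b}$. Different pixels have disjoint ranges, so for fixed $b$ the sets $\Gamma_{u,b}$, $u\in U$, are disjoint.

Fix $u_0\in U$. A *table* $\sigma$ is a family of functions $\sigma_{u,b}:\Gamma_{u,b}\to\{0,1\}$, except that $\sigma_{u_0,1}$ may take any values in $[0,1]$. For $x\in\Gamma$ put
$$\Phi_\sigma(x)=\max_{u\in U}\Big((B-1)1_{\{u=u_0\}}+\sum_{b=1}^B\sigma_{u,b}(x_{u,b})\Big)\in[0,2B].$$

**Lemma 3.** *Let $|U|\ge2$. There is $c_*\in(0,1/2]$, depending only on $B$ and $|U|$, such that the following holds. Let $k,\nu\in\mathbb N$ satisfy $\nu\le N^{D-4}$ and $\nu\le\max\{1,c_*k\}$. Then there are $\bar\Phi\in[0,2B]$ and $S\subseteq\Gamma$ with $\nu N^4/2\le|S|\le\nu N^4$ such that every $\psi:S\to\mathbb R$ with $\|\psi\|_\infty\le c_*/\sqrt\nu$ can be written on $S$ as*
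$$\psi=\frac1k\sum_{r=1}^k\Phi_{\sigma^{(r)}}-\bar\Phi$$
*with suitable tables $\sigma^{(1)},\dots,\sigma^{(k)}$.*

**Proof.** For each $z\in\Gamma_{u_0,1}$ choose a set $S_z$ of $\nu$ of the $N^{D-4}$ images with $x_{u_0,1}=z$.

If $\nu=1$, set all components of the tables other than $\sigma_{u_0,1}$ to zero. Then $\Phi_\sigma=B-1+\sigma_{u_0,1}(z)$ on $S_z$, and the claim holds with $\bar\Phi=B-1/2$. So assume $\nu\le c_*k$.

Write $s_{u,b}=\sigma_{u,b}(x_{u,b})$. Another window can exceed the window $u_0$ only if all its entries are one and $s_{u_0,b}=0$ for all $b\ge2$. Therefore
$$\Phi_\sigma(x)=B-1+\sum_bs_{u_0,b}+\prod_b(1-s_{u_0,b})\cdot\Big(1-\prod_{u\ne u_0}\Big(1-\prod_bs_{u,b}\Big)\Big).$$
Let $\tau$ be the table without its component $\sigma_{u_0,1}$. For $x\in S_z$ we can write
$$\Phi_\sigma(x)=\bar\Phi+\Xi_\tau(x)+\big(\sigma_{u_0,1}(z)-\tfrac12\big)\Psi_\tau(x).\tag{9}$$
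Here $\Psi_\tau(x)\in\{0,1\}$ is a multilinear polynomial in $h=|U|B-1$ entries of $\tau$, and its coefficient of degree $h$ is $\pm1$. We choose $\bar\Phi\in[0,2B]$ so that $\Xi_\tau(x)$ has mean zero when the entries of $\tau$ are independent fair bits. This choice does not depend on $x$, and $|\Xi_\tau|\le2B$.

Fix $z$ and regard $\Xi_\tau$ and $\Psi_\tau$ as vectors indexed by $S_z$. The *first step of the proof* is the inequality
$$\mathbf E|\langle\lambda,\Psi_\tau\rangle|\ge6^{-h}\|\lambda\|\qquad(\lambda\in\mathbb R^{S_z}).\tag{10}$$
The blocks cover all pixels, so different images in $S_z$ read different sets of $h$ entries of $\tau$. Hence the Walsh coefficients of degree $h$ of $T=\langle\lambda,\Psi_\tau\rangle$ are $\pm2^{-h}\lambda_x$, and $\|T\|_{L_2}\ge2^{-h}\|\lambda\|$.

Since $T$ has degree at most $h$, the inequality of Bonami (1970) gives $\|T\|_{L_4}\le3^{h/2}\|T\|_{L_2}$. By Hölder's inequality,
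$$\|T\|_{L_1}\ge\|T\|_{L_2}^3/\|T\|_{L_4}^2\ge3^{-h}\|T\|_{L_2},$$
which proves (10).

In the *second step of the proof* we draw independent copies $\tau_1,\dots,\tau_k$ of $\tau$. Consider the compact convex set
$$\mathcal Z_z=\Big\{\frac1k\sum_r\big(\Xi_{\tau_r}+(s_r-\tfrac12)\Psi_{\tau_r}\big):s_1,\dots,s_k\in[0,1]\Big\}.$$
Its support function at a unit vector $\lambda$ is
$$\frac1k\sum_r\langle\lambda,\Xi_{\tau_r}\rangle+\frac1{2k}\sum_r|\langle\lambda,\Psi_{\tau_r}\rangle|\ge\frac{6^{-h}}2-e_z,$$
where
$$e_z=\Big\|\frac1k\sum_r\Xi_{\tau_r}\Big\|+\frac12\sup_{\|\lambda\|\le1}\Big(\mathbf E|\langle\lambda,\Psi_\tau\rangle|-\frac1k\sum_r|\langle\lambda,\Psi_{\tau_r}\rangle|\Big)\ge0.$$
The first term has mean at most $2B\sqrt{\nu/k}$. By symmetrization and contraction, the second has mean at most $\mathbf E\|\frac1k\sum_r\epsilon_r\Psi_{\tau_r}\|\le\sqrt{\nu/k}$.

With $c_*=(6^{-h}/(16B+8))^2$ we get $\mathbf Ee_z\le6^{-h}/8$. By Markov's inequality there is a realization of $\tau_1,\dots,\tau_k$ for which $e_z\le6^{-h}/4$ for at least half of the $z$. For these $z$ the set $\mathcal Z_z$ contains the ball of radius $6^{-h}/4\ge c_*$, and hence the cube $[-c_*/\sqrt\nu,c_*/\sqrt\nu]^{S_z}$.

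Let $S$ be the union of the corresponding sets $S_z$. The entries $\sigma^{(r)}_{u_0,1}(z)$ can be chosen separately for each $z$, so (9) yields the assertion. $\square$

#### 4.3.2 Proof of Theorem 3

First we check that for $0<a\le cN^{-p}$ each function $\frac12+a(\Phi_\sigma-\bar\Phi)$ agrees on $\Gamma$ with an element of $\mathcal M_1$. Let $\chi:\mathbb R^4\to[0,1]$ be infinitely differentiable, with support in $(-1/2,1/2)^4$ and $\chi(0)=1$. At the $b$-th node of the first layer use
$$g_b(z)=\frac12+a'\sum_{u\in U}\sum_{y\in\Gamma_{u,b}}\Big(\sigma_{u,b}(y)+\frac{(B-1)1_{\{u=u_0\}}-\bar\Phi}B\Big)\chi(DN(z-y)).$$
The bumps have disjoint supports and their coefficients are bounded by $2$. So $g_b$ is $(p,C)$-smooth and $[0,1]$-valued if $a'\le cN^{-p}$.

At all other nodes use a fixed $(p,C)$-smooth, $[0,1]$-valued function which equals $\frac12+\kappa\sum_i(z_i-\frac12)$ on $[0,1]^4$. Such a function exists for small $\kappa>0$. The resulting model is as required, with $a=\kappa^{l-1}a'$.

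Now we choose the parameters. If $k=\infty$, replace it by $\lceil k_n^*\rceil$. Put $\nu=1$ for $p\le2$, and $\nu=\max\{1,\lfloor c_*\min\{k,k_n^*\}\rfloor\}$ for $p>2$. Put
$$N=\big\lceil(n/\nu^2)^{1/(2p+4)}\big\rceil.$$
From $\nu\le k_n^*\le\sqrt n$ we get $\nu\le N^{D-4}$ and $N\le2(n/\nu^2)^{1/(2p+4)}$.

Take $S$ from Lemma 3, and let $\gamma=c_5N^{-p}\nu^{-1/2}$ with a small constant $c_5$. Then every function $S\to\{\frac12-\gamma,\frac12+\gamma\}$ is the restriction of an element of $\mathcal M_k$. Moreover,
$$\gamma\le\frac14,\qquad\frac{16n\gamma^2}{|S|}\le32c_5^2\le\frac12,\qquad\gamma\ge c\rho_n(\min\{k,k_n^*\}).$$

We conclude by Assouad's argument. Let $X$ be uniform on $S$, and choose the signs of $\eta-1/2$ on $S$ independently and uniformly. Two choices differing at one point $x$ give laws of $\mathcal D_n$ with Kullback–Leibler divergence at most $16n\gamma^2/|S|$. By Pinsker's inequality their total variation distance is at most $1/2$. So on average $C_n(x)\ne f^*(x)$ with probability at least $1/4$, and the average excess risk is at least $\gamma/2$. $\square$

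### 4.4 Proof of Theorem 4

We show that on a suitable set of images $\tilde C_n$ essentially takes a separate majority vote for each image. Throughout, $n$ is sufficiently large.

Since $p\ge1$, a network $f_\theta$ has at most $cn^{1/3}$ layers and weights. We use two facts from Kohler, Krzyżak and Sänger (2024).

* **(N1)** (Their Lemma 6.) Suppose each node of the tree in Definition 1 is a real-valued ReLU network with $L_n$ hidden layers, bounded width and weights bounded by some $R\ge1$. Then the max-pooled tree is computed exactly by the convolutional and pooling layers of some $f_\theta$, with weights bounded by $R$.
* **(N2)** (Their Lemma 3.) If $\|\theta\|_\infty\le e^{\sqrt n}$ and $\|\theta-\theta'\|_\infty\le1$, then $\|f_\theta-f_{\theta'}\|_\infty\le\Lambda_n\|\theta-\theta'\|_\infty$, where $\Lambda_n=\exp(cn^{5/6})$.

Let $N=\lfloor c_6n^{1/(2p+4)}\rfloor$ with a small constant $c_6$, and let $\nu=\lfloor N^p\rfloor\le N^{D-4}$. Take $S$ and $\bar\Phi$ from Lemma 3, applied with $k\ge\nu/c_*$. Then $|S|\asymp N^{p+4}$ and
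$$\gamma:=\sqrt{|S|/n}\asymp\nu^{-1/2}\asymp n^{-p/(4p+8)}.$$
Let $X$ be uniform on $S$ and let $\eta\equiv\frac12+\gamma$.

Call a table Boolean if all its entries are $0$ or $1$, and put $H_\sigma=\beta_n(\Phi_\sigma-\bar\Phi)/(2B)$. Then $|H_\sigma|\le\beta_n$. By (9), $H_\sigma$ is affine in $\sigma_{u_0,1}$. So Lemma 3 gives a constant $c_7>0$ with
$$\{\psi\in\mathbb R^S:\|\psi\|_\infty\le c_7\gamma\log n\}\subseteq\operatorname{conv}\{H_\sigma|_S:\sigma\text{ Boolean}\}.\tag{11}$$

The *first step of the proof* is to realize each Boolean $H_\sigma$ on $\Gamma$ by a network whose weights are bounded by a power of $n$. We use bit extraction as in Bartlett, Maiorov and Meir (1998), with a Cantor code as in Siegelmann and Sontag (1995).

Put $R=(DN)^2$. The linear map $z\mapsto i=\sum_{j=1}^4(DN)^jz_j$ sends the possible block contents injectively into $\{0,\dots,R^2-1\}$. Let bits $v_0,\dots,v_{R^2-1}$ be given, and write $i=aR+b$ with $0\le b<R$. For integers,
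$$1_{\{i\ge jR\}}=(i-jR+1)_+-(i-jR)_+.$$
By accumulating multiples of these indicators for $j=1,\dots,R-1$, a network with $O(R)$ layers and bounded width computes $b$ and $y=\sum_{j=0}^{R-1}2v_{aR+j}3^{-j-1}$.

Then, for $j=0,\dots,R-1$, it computes the leading bit $v=(3y-1)_+-(3y-2)_+$, replaces $y$ by $3y-2v$, and adds $(v-|b-j|)_+$ to its output. The final output is $v_i$.

Each node of the first layer of $\Phi_\sigma$ needs at most two such networks, one for the table and one for the offset $B-1$. The other nodes add their inputs. For small $c_6$ the depth is at most $L_n$, and we fill up with identity layers. So (N1) yields $\Phi_\sigma$, and one neuron of the last hidden layer turns it into $H_\sigma$.

The *second step of the proof* concerns the initialization. By (N2), a random network is within $1/n$ of a given Boolean $H_\sigma$ on $\Gamma$ with probability at least
$$(n\Lambda_ne^{\sqrt n})^{-cn^{1/3}}\ge\exp(-cn^{7/6}).$$
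There are at most $e^n$ Boolean tables. Split the $K_n$ networks into $\lceil1/\alpha_n\rceil$ groups of size at least $e^{n^{1.5}}$. By the union bound, with probability tending to one every group contains such a network for every Boolean $\sigma$.

On this event pick one such network from each group and give them equal weights of total mass one. This vector belongs to $A$. Since $A$ is convex, every $\psi$ in (11) is within $1/n$ of $f_{(w,\vartheta^{(0)})}$ on $S$ for some $w\in A$.

In the *third step of the proof* we consider the empirical risk $\hat L(f)=\frac1n\sum_i\varphi(Y_if(X_i))$ and prove
$$\hat L(\tilde f_n)\le\min_{w\in A}\hat L(f_{(w,\vartheta^{(0)})})+c\frac{(\log n)^2}n.\tag{12}$$
By (N2) and the Cauchy–Schwarz inequality, for all $t$ and all $w\in A$,
$$\|f_{(w,\vartheta^{(t)})}-f_{(w,\vartheta^{(0)})}\|_\infty\le\Lambda_n\sqrt{\alpha_n}\le1/n.\tag{13}$$

Let $\ell_t(w)$ be the loss of $f_{(w,\vartheta^{(t)})}$ on the observation used in step $t$. It is convex in $w$, and its gradient has norm at most $\beta_n\sqrt{K_n}$. Hence for every $w\in A$,
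$$\|w^{(t+1)}-w\|^2\le\|w^{(t)}-w\|^2-\frac2{t_n}\big(\ell_t(w^{(t)})-\ell_t(w)\big)+\frac{\beta_n^2K_n}{t_n^2}.$$
Summing over $t$, and using (13) and $|\varphi'|\le1$, we get
$$\frac1{t_n}\sum_t\ell_t(w^{(t)})\le\hat L(f_{(w,\vartheta^{(0)})})+\frac1n+\frac{\alpha_n}2+\frac{\beta_n^2}{2n^2}.$$

Within one pass, $w^{(t)}$ moves by at most $n\beta_n\sqrt{K_n}/t_n$. This changes $f_{(w^{(t)},\vartheta^{(0)})}$ by at most $\beta_n^2/n$. A pass uses each observation once, so
$$\frac1{t_n}\sum_t\hat L(f_{(w^{(t)},\vartheta^{(0)})})\le\frac1{t_n}\sum_t\ell_t(w^{(t)})+\frac{\beta_n^2+1}n.$$
Convexity and (13) now give (12).

In the *fourth step of the proof* we compare $\tilde f_n$ with the majority vote. Let $n_x$ be the number of observations with $X_i=x$, and let $\hat\eta_x$ be the fraction of them with label $1$. The mean $n/|S|=\gamma^{-2}$ of $n_x$ grows like a power of $n$. So by the inequalities of Chernoff and Hoeffding, with probability tending to one,
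$$\tfrac12\gamma^{-2}\le n_x\le2\gamma^{-2}\quad\text{and}\quad|\hat\eta_x-\tfrac12|\le c\gamma\sqrt{\log n}\qquad(x\in S).$$

Put $S'=\{x\in S:\hat\eta_x\le\frac12-\gamma\}$. Given counts in the above range, the events $\{x\in S'\}$ are independent. Each is a deviation by a bounded number of standard deviations, so by the Berry–Esseen theorem it has probability at least some $c_8>0$. Hence $|S'|\ge c_8|S|/2$ with probability tending to one.

Assume that all these events and the event of the second step occur. Then $\psi(x)=\log(\hat\eta_x/(1-\hat\eta_x))$ belongs to the cube in (11). Put $\tilde\eta_x=1/(1+e^{-\tilde f_n(x)})$, and let KL denote the divergence of Bernoulli distributions. By the second step, (12) and Pinsker's inequality,
$$c\frac{(\log n)^2}n\ge\hat L(\tilde f_n)-\hat L(\psi)=\sum_{x\in S}\frac{n_x}n\mathrm{KL}(\hat\eta_x,\tilde\eta_x)\ge\frac1{|S|}\sum_{x\in S}(\hat\eta_x-\tilde\eta_x)^2.$$

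Each $x\in S'$ with $\tilde f_n(x)\ge0$ contributes at least $\gamma^2/|S|=1/n$ to the right-hand side. So there are at most $c(\log n)^2$ such points, and $\tilde C_n=-1$ on at least $c_8|S|/4$ points of $S$. The Bayes classifier equals $1$ everywhere. Therefore
$$\mathcal E(\tilde C_n)\ge(1-o(1))\cdot\frac{c_8\gamma}2\ge c\cdot n^{-p/(4p+8)}.\qquad\square$$
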